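# Metric pseudo-subregularity of tame multifunctions for almost every linear perturbation and every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multifunctions $M=F+S:\mathbb R^n\rightrightarrows\mathbb R^m$, where $F$ is of class $C^\infty$ and $S$ has a closed graph that is definable in an o-minimal structure, for instance polyhedral or semialgebraic. Theorems of Sard type give metric regularity for almost every right-hand side and say nothing about the remaining ones. We prove that for almost every matrix $A$ the multifunction $M+A$ is metrically pseudo-subregular of order $m+1$, and hence Hölder subregular with exponent $1/(m+1)$, at every point of its graph. For each right-hand side, metric regularity fails at no more than $m$ solutions. The order $m+1$ is best possible and depends neither on $n$ nor on the complexity of the data. For definable $M$ the Hölder estimate is locally uniform in the right-hand side, up to $m$ exceptional points. Finally we treat programs built from smooth and definable data, with $n$ variables and $m$ perturbed constraints. After almost every quadratic perturbation of the objective and linear perturbation of the constraints, a growth condition of order $n+m+2$ is necessary and sufficient for local optimality, for all tilts and all right-hand sides.

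**Key words.** Metric pseudo-subregularity, Hölder error bound, Sard theorem, o-minimal structure, optimality conditions

**AMS subject classification.** 49J53 90C31 58K05 03C64

## 1 Introduction

A multifunction $M:\mathbb R^n\rightrightarrows\mathbb R^m$ is *metrically regular near* $(\bar x,\bar y)\in\operatorname{gph}M$ if there is some $\kappa>0$ with
$$\mathrm d(x,M^{-1}(y))\le\kappa\,\mathrm d(y,M(x))$$
for all $(x,y)$ close to $(\bar x,\bar y)$. If this fails, we call $\bar x$ a *degenerate* solution of the inclusion $\bar y\in M(x)$. To handle such solutions, Gfrerer [10] allowed the modulus to grow as $x$ approaches $\bar x$. He calls $M$ *metrically pseudo-subregular of order* $\gamma\ge1$ at $(\bar x,\bar y)$ if
$$\mathrm d(x,M^{-1}(\bar y))\le\frac{\kappa}{\|x-\bar x\|^{\gamma-1}}\,\mathrm d(\bar y,M(x))\tag{1}$$
for all $x\ne\bar x$ close to $\bar x$. By [10, Lemma 4], this implies the local Hölder error bound
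$$\mathrm d(x,M^{-1}(\bar y))\le\kappa'\,\mathrm d(\bar y,M(x))^{1/\gamma}.\tag{2}$$
Criteria for (1) and optimality conditions based on it are developed in [10, 2]. They raise the question of which degenerate systems have this property, and with what order.

Two kinds of answers are known. The first concerns the worst case. Closed semialgebraic multifunctions always satisfy (2) with some $\gamma$, see [15]. The effective bounds for such exponents grow with the degree and are exponential in the dimension [5, 14]. This is unavoidable: the system $x_1^d=0$, $x_1=x_2^d,\dots,x_{n-1}=x_n^d$ requires $\gamma\ge d^n$, and linear matrix inequalities can also require exponential orders [20]. For the equation $e^{-1/x^2}=0$, extended smoothly to $x=0$, there is no order at all.

The second answer concerns the generic case. By Ioffe's Sard theorem [12], a closed definable multifunction has no degenerate solutions for almost every right-hand side; see [4, 8] for consequences in optimization. This gives no information about the degenerate solutions themselves. Yet they cannot in general be avoided when the right-hand side varies, as it does in continuation and in parametric or hierarchical optimization. For example, every solution belonging to a boundary point of the range of $M$ is degenerate.

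We show that a generic linear perturbation controls all right-hand sides at once. Let $M=F+S$, where $F$ is of class $C^\infty$ and $S$ is definable with closed graph. Then for almost every matrix $A$ and *every* $y\in\mathbb R^m$, the inclusion
$$y\in M(x)+Ax$$
has only finitely many degenerate solutions, and they satisfy (1) with integer orders $\gamma_j\ge2$ such that
$$\sum_j(\gamma_j-1)\le m .$$
The right-hand sides for which this sum has to be at least $k$ form a set of Hausdorff dimension at most $m-k$. The case $k=1$ is a Sard theorem. Both bounds are sharp. Thus exponential orders and infinitely flat degeneracies disappear everywhere under arbitrarily small linear perturbations. Nothing is asserted for a prescribed matrix $A$, and the constants $\kappa$ are not explicit.

The closest earlier work belongs to singularity theory and algebraic geometry. Mather [17] proved that generic linear projections of a smooth manifold are transverse to modular submanifolds of jet spaces, and Ichiki [11] extended this to linear perturbations of smooth maps. Ran [19] and Beheshti and Eisenbud [1] obtained related length bounds for secants and for fibers of generic projections of smooth projective varieties. From these works we take the idea that varying the projection amounts to multiplication by linear functions. Their arguments use a smooth source and its local algebras, whereas the graph of $S$ may have arbitrary definable singularities and our conclusion is metric. We show instead that the coordinates of nearly degenerate points are approximate eigenvalues of matrices of size at most $m$, with the multipliers as eigenvectors.

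Section 2 collects the tools. In Section 3 we measure degeneracy by an integer and relate it to (1). Section 4 contains the main theorem and examples showing its sharpness. Section 5 gives an estimate that is uniform in the right-hand side, and Section 6 treats mathematical programs.

All spaces are Euclidean, and derivatives carry the operator norm. For a single-valued map $g$ we write $M+g$ for $x\mapsto M(x)+g(x)$. In particular, $M_A(x):=M(x)+Ax$ and $(M-y)(x):=M(x)-y$. We use the conventions $\inf\emptyset=\infty$ and $0^0=1$.

## 2 Preliminaries

The *Fréchet normal cone* $\hat N(z;\Omega)$ to a set $\Omega$ at $z\in\Omega$ consists of all $z^*$ with $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. For $M:\mathbb R^n\rightrightarrows\mathbb R^m$ we put
$$\mathcal N(M):=\{(x,w,x^*,y^*)\mid w\in M(x),\ (x^*,-y^*)\in\hat N((x,w);\operatorname{gph}M),\ \|y^*\|=1\},$$
and we call $\|w\|+\|x^*\|$ the *defect* of such a quadruple. If $g$ is continuously differentiable, the sum rule [18, Theorem 1.62] gives
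$$(x,w,x^*,y^*)\in\mathcal N(M)\iff(x,\,w+g(x),\,x^*+\nabla g(x)^Ty^*,\,y^*)\in\mathcal N(M+g).\tag{3}$$
The Fréchet and limiting subdifferentials of a function are denoted by $\hat\partial$ and $\partial$.

We fix an o-minimal structure on the real field and call its members *definable*. Examples are the semialgebraic sets and the larger structure generated by the exponential function and the restricted analytic functions. A set described by a first-order formula in definable objects is definable. In particular, $\mathcal N(M)$ is definable if $\operatorname{gph}M$ is, also in the presence of parameters. We use the following facts from [6, 7].

**(O1)** A definable family of nonempty sets has a definable selection. A point in the closure of a definable set is the limit of a definable curve in that set.

**(O2)** For each finite $r$, a definable set is a finite disjoint union of $C^r$ cells, which can be chosen so that a given definable map is $C^r$ on each of them. A cell is either a point or a $C^r$ submanifold that is definably $C^r$ diffeomorphic to an open subset of some $\mathbb R^d$. The largest dimension of the cells equals the Hausdorff dimension of the set and of its closure.

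**(O3)** For a definable family of real functions of one variable there is a number $N$ such that the domain of each member splits into at most $N$ points and open intervals, the function being $C^1$ and monotone on each interval.

The first part of the next lemma is a standard device of quantitative tame geometry, cf. [22].

**Lemma 1.** *Let $U\subset\mathbb R^d$ be a compact cube and let $E(K,\varepsilon)\subset U$, $K,\varepsilon>0$, be a definable family of sets.*

1. *Let $g_{K,\varepsilon}:E(K,\varepsilon)\to\mathbb R^l$ be a uniformly bounded definable family of maps. Then almost every point of $E(K,\varepsilon)$ is an interior point at which $g_{K,\varepsilon}$ is differentiable, and $\int_{E(K,\varepsilon)}\|\nabla g_{K,\varepsilon}\|$ is bounded independently of $K$ and $\varepsilon$.*
2. *If $\operatorname{vol}E(K,\varepsilon)\le C/K$ for all $K,\varepsilon$, then for almost every $\tau\in U$ there are $K,\varepsilon_0>0$ such that $\tau\notin E(K,\varepsilon)$ for all $\varepsilon\in(0,\varepsilon_0)$.*

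*Proof.* The statement on differentiability follows from (O2). By (O3), on each line parallel to the $i$-th axis the integral of $\|\partial_ig_{K,\varepsilon}\|$ is at most $2Nl\sup\|g_{K,\varepsilon}\|$. Fubini's theorem gives the first part.

For fixed $K$ and $\tau$, the set of all $\varepsilon$ with $\tau\in E(K,\varepsilon)$ is a finite union of points and intervals. Hence $\tau$ belongs to $E(K,\varepsilon)$ either for all small $\varepsilon$ or for no small $\varepsilon$. Let $E(K)$ be the set of points of the first kind. Fatou's lemma gives $\operatorname{vol}E(K)\le C/K$, so $\bigcap_{K\in\mathbb N}E(K)$ is a null set. □

The following observation goes back to Mather [17]. It requires no transversality.

**Lemma 2.** *Let $\Phi$ be a $C^r$ map between Euclidean spaces, $r\ge1$, and let $\Sigma$ be a $C^r$ submanifold of the target. There are countably many $C^r$ submanifolds of the source such that every $z\in\Phi^{-1}(\Sigma)$ lies in one of them, say $Z$, with*
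$$T_zZ=\nabla\Phi(z)^{-1}(T_{\Phi(z)}\Sigma).\tag{4}$$

*Proof.* Let $\rho(z)$ be the codimension of the right-hand side of (4). Near $\Phi(z)$, write $\Sigma$ as the zero set of a $C^r$ submersion $g$. Choose $\rho(z)$ components of $g\circ\Phi$ whose gradients are independent at $z$, and hence on a neighborhood $W_z$. Their common zero set in $W_z$ is a manifold $Z$ containing $\Phi^{-1}(\Sigma)\cap W_z$. At every $z'\in\Phi^{-1}(\Sigma)\cap W_z$, its tangent space contains $\nabla\Phi(z')^{-1}(T_{\Phi(z')}\Sigma)$, with equality if $\rho(z')=\rho(z)$. Each level set of $\rho$ is covered by countably many $W_z$ with $z$ in that level set. □

Finally we recall two forms of Sard's theorem for a $C^r$ map from a $d$-dimensional manifold to $\mathbb R^l$, see [9, Theorem 3.4.3]. If $r>\max\{d-l,0\}$, then almost every point of $\mathbb R^l$ is a regular value. For any $r\ge1$, the image of the set where the rank is at most $\nu$ has Hausdorff dimension at most $\nu+d/r$.

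## 3 Degeneracy and metric pseudo-subregularity

In this section $M:\mathbb R^n\rightrightarrows\mathbb R^m$ is any multifunction with closed graph.

**Definition 1.** *Let*
$$\Delta_M(x,y):=\inf\{\|w\|+\|x^*\|\mid(x,w,x^*,y^*)\in\mathcal N(M-y)\},$$
*where the infimum is taken over $w,x^*,y^*$. The* degeneracy $\mu_M(\bar x,\bar y)$ *is the least integer $\mu\ge0$ for which there is some $c>0$ with*
$$\Delta_M(x,\bar y)\ge c\|x-\bar x\|^\mu\quad\text{for all $x$ near }\bar x .$$
*If there is no such integer, we put $\mu_M(\bar x,\bar y):=\infty$.*

This inequality is related to Kuo's condition [13] and to the criterion in [10, Theorem 1(2.)]. Off the graph of $M$ the degeneracy is zero. On the graph it is zero exactly at the points near which $M$ is metrically regular, by the Mordukhovich criterion [18, Theorem 4.18]. For $M(x)=\{x^k\}$ on $\mathbb R$ we have $\mu_M(0,0)=k-1$.

The next lemma is the usual descent argument.

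**Lemma 3.** *Let $\sigma>0$ and $0<\rho\le1$. Assume that $\Delta_M(x',y)\ge2\sigma$ whenever $\|x'-x\|\le\rho$, and that $\mathrm d(y,M(x))<\sigma\rho$. Then $\mathrm d(x,M^{-1}(y))\le\mathrm d(y,M(x))/\sigma$.*

*Proof.* Put $d:=\mathrm d(y,M(x))$ and take $\tau>0$ with $d+\sigma\tau<\sigma\rho$. The function
$$(x',y')\mapsto\|y'-y\|+\sigma(\|x'-x\|^2+\tau^2)^{1/2}$$
attains its minimum over $\operatorname{gph}M$, and this minimum is at most $d+\sigma\tau$. A minimizer therefore satisfies $\|y'-y\|<\sigma$ and $\|x'-x\|\le d/\sigma+\tau<\rho$.

If $y'\ne y$, the function is smooth near the minimizer. Its negative gradient is then a Fréchet normal $(x^*,-y^*)$ with $\|y^*\|=1$ and $\|x^*\|<\sigma$. This gives $\Delta_M(x',y)<2\sigma$, a contradiction. Hence $y'=y$, and we let $\tau\downarrow0$. □

**Proposition 1.** *Let $(\bar x,\bar y)\in\operatorname{gph}M$ and $\mu_M(\bar x,\bar y)+1\le\gamma<\infty$. There are $\kappa,\delta>0$ such that, with $t:=\|x-\bar x\|$,*
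$$\mathrm d(x,M^{-1}(y))\le\kappa\,t^{1-\gamma}\,\mathrm d(y,M(x))\tag{5}$$
*whenever*
$$0<t\le\delta,\qquad\|y-\bar y\|\le\delta t^{\gamma-1},\qquad\mathrm d(y,M(x))\le\delta t^\gamma.\tag{6}$$
*In particular, $M$ is metrically pseudo-subregular of order $\gamma$ at $(\bar x,\bar y)$.*

*Proof.* Choose $c>0$ and $\rho_0\in(0,1]$ with $\Delta_M(x',\bar y)\ge c\|x'-\bar x\|^{\gamma-1}$ for $\|x'-\bar x\|\le\rho_0$. Put $\kappa:=2^{\gamma+1}/c$ and $\delta:=\min\{\rho_0/2,1/(4\kappa)\}$. Assume (6), and let $\sigma:=t^{\gamma-1}/\kappa$ and $\rho:=t/2$. For $\|x'-x\|\le\rho$ we have
$$\Delta_M(x',y)\ge\Delta_M(x',\bar y)-\|y-\bar y\|\ge4\sigma-\sigma/4\ge2\sigma .$$
Since $\mathrm d(y,M(x))\le\sigma t/4<\sigma\rho$, Lemma 3 gives (5).

To obtain (1), it remains to consider the case $\mathrm d(\bar y,M(x))>\delta t^\gamma$. Then $\mathrm d(x,M^{-1}(\bar y))\le t\le\delta^{-1}t^{1-\gamma}\mathrm d(\bar y,M(x))$. □

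**Remark 1.** For $\gamma=2$, the second condition in (6) describes a cone. In this case Proposition 1 shows that $M$ is metrically *pseudo-regular* of order 2 in every direction $(u,0)$, $u\ne0$, in the sense of [10, Definition 1].

## 4 Pseudo-subregularity for every right-hand side

We now assume that
$$M=F+S,\quad F\in C^\infty(\mathbb R^n,\mathbb R^m),\quad S:\mathbb R^n\rightrightarrows\mathbb R^m\text{ definable with closed graph}.\tag{7}$$
This class contains smooth systems of equations and inequalities, semidefinite and complementarity constraints, and smooth variational inequalities over closed convex semialgebraic sets. The map $F$ need not be definable. Let $\mathcal P$ denote the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $m+1$.

We first compute how a multiplier acts on a variation of the data.

**Lemma 4.** *For $\tau$ in an open subset of $\mathbb R^d$, let $P_\tau\in\mathcal P$ and $(x(\tau),w(\tau),x^*(\tau),y^*(\tau))\in\mathcal N(P_\tau+S)$. At every $\tau$ where $P$, $x$ and $w$ are differentiable, their derivatives in any direction satisfy*
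$$\langle y^*,\dot P(x)\rangle=\langle y^*,\dot w\rangle-\langle x^*,\dot x\rangle .$$

*Proof.* The map $\tau\mapsto(x(\tau),w(\tau)-P_\tau(x(\tau)))$ takes values in $\operatorname{gph}S$. Its derivative $(\dot x,\dot w-\dot P(x)-\nabla P_\tau(x)\dot x)$ and the negative of this vector are both tangent to $\operatorname{gph}S$. The derivative is therefore orthogonal to every Fréchet normal. By (3), $(x^*-\nabla P_\tau(x)^Ty^*,-y^*)$ is such a normal. □

The following proposition is a conormal relative of Verdier's condition (w) and of the strict Thom condition [21, 16]. We prove the form that we need directly.

**Proposition 2.** *For every integer $r\ge1$ there is a partition of $\mathcal P$ into finitely many definable $C^r$ submanifolds $\Sigma$ with the following property. For every $P\in\Sigma$ and $R>0$ there is some $C$ such that*
$$|\langle y^*,H(x)\rangle|\le C\|H\|\,(\|w\|+\|x^*\|)\tag{8}$$
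*for all $H\in T_P\Sigma$ and all $(x,w,x^*,y^*)\in\mathcal N(P+S)$ with $\|x\|\le R$.*

*Proof.* Let $\Sigma\subset\mathcal P$ be any $C^r$ cell, of dimension $d$. Let $\Sigma'$ be the definable set of points of $\Sigma$ at which the property fails. For $d=0$ it is empty. It suffices to prove $\dim\Sigma'<d$ for $d\ge1$. We can then keep $\Sigma\setminus\operatorname{cl}\Sigma'$ as one piece, decompose $\Sigma\cap\operatorname{cl}\Sigma'$ into cells, and proceed by induction on the dimension, starting from $\Sigma=\mathcal P$.

Let $\tau\mapsto P_\tau$ be a definable $C^r$ diffeomorphism from an open subset of $\mathbb R^d$ onto $\Sigma$. Fix a compact cube $U$ in its domain and $R\in\mathbb N$. Let $E(K,\varepsilon)$ be the set of all $\tau\in U$ for which there is some $(x,w,x^*,y^*)\in\mathcal N(P_\tau+S)$ with
$$\|x\|\le R,\qquad\|w\|+\|x^*\|\le\varepsilon,\qquad\max_i\Big|\Big\langle y^*,\frac{\partial P_\tau}{\partial\tau_i}(x)\Big\rangle\Big|>K\varepsilon .$$
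By (O1), choose such a quadruple as a definable function of $(K,\varepsilon,\tau)$. Lemma 4 gives
$$K\le\|\nabla_\tau(w/\varepsilon)\|+\|\nabla_\tau x\|$$
almost everywhere on $E(K,\varepsilon)$. The maps $w/\varepsilon$ and $x$ are uniformly bounded, so Lemma 1(1.) yields $\operatorname{vol}E(K,\varepsilon)\le C/K$.

By Lemma 1(2.), for almost every $\tau\in U$ there are $K,\varepsilon_0$ such that $\tau\notin E(K,\varepsilon)$ for $0<\varepsilon<\varepsilon_0$. This proves (8) at $P_\tau$ for all quadruples of defect less than $\varepsilon_0$, where for defect zero we let $\varepsilon\downarrow0$. For the other quadruples (8) is trivial, because its left-hand side is bounded by a constant times $\|H\|$. Taking countably many $U$ and $R$, we see that $\Sigma'$ corresponds to a null set of parameters. By (O2), $\dim\Sigma'<d$. □

We can now prove the main result. For a matrix $A\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, define the *total degeneracy*
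$$\mu_A(y):=\sum_{x\in\mathbb R^n}\mu_{M_A}(x,y).$$

**Theorem 1.** *Let $M$ be of the form (7). For almost every $A\in\mathbb R^{m\times n}$ the following statements hold.*

1. *For every $y\in\mathbb R^m$ one has $\mu_A(y)\le m$.*
2. *For $k=1,\dots,m$, the set $\{y\mid\mu_A(y)\ge k\}$ has Hausdorff dimension at most $m-k$.*

*If $F$ is also definable, the exceptional matrices lie in a closed definable set of dimension less than $mn$.*

*Proof.* **Step 1: the exceptional matrices.** Let $F_\xi$ be the Taylor polynomial of $F$ of degree $m+1$ at $\xi$. For $q\in\{1,\dots,m+1\}$ consider the $C^\infty$ map
$$\Phi(A,y,\xi_1,\dots,\xi_q):=(P_1,\dots,P_q)\in\mathcal P^q,\qquad P_j(x):=F_{\xi_j}(x)+Ax-y .$$
Put $D:=m+(m+1)n$. For every integer $r>D$ take a partition as in Proposition 2. Apply Lemma 2, for every $q$, to $\Phi$ and each product $\Sigma_1\times\dots\times\Sigma_q$ of pieces of this partition. We obtain a countable family $\mathcal Z_r$ of $C^r$ manifolds of dimension at most $mn+D$.

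By Sard's theorem, almost every $A$ is a regular value of the projection $Z\to\mathbb R^{m\times n}$ for all $r>D$ and all $Z\in\mathcal Z_r$. Fix such a matrix $A$, and write $\Delta$ and $\mu$ for $\Delta_{M_A}$ and $\mu_{M_A}$. The fiber $Z_A$ of each $Z\in\mathcal Z_r$ over $A$ is a $C^r$ manifold of dimension at most $D$.

**Step 2: reduction to a rank inequality.** Let $r>D$ and $y\in\mathbb R^m$, and let $\xi_1,\dots,\xi_q$ be distinct points with $q\le m+1$. Put $z:=(A,y,\xi_1,\dots,\xi_q)$, and let $\Sigma_j$ be the piece containing $P_j$. Choose $Z\in\mathcal Z_r$ through $z$ satisfying (4) for the product of these pieces. Set $T:=T_zZ$ and
$$W:=\{\dot y\mid(0,\dot y,\dot\xi)\in T\text{ for some }\dot\xi\},\qquad V:=W^\perp .$$
Thus $\dim W$ is the rank at $z$ of the projection $Z_A\to\mathbb R^m$ onto the $y$-component. We claim that
$$\sum_{j=1}^q\mu(\xi_j,y)\le\dim V.\tag{9}$$

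Suppose for the moment that (9) holds. If $\mu_A(y)\ge k$ with $1\le k\le m+1$, we can select $q\le k$ distinct points whose degeneracies add up to at least $k$. Then $\dim W\le m-k$. For $k=m+1$ this is impossible, which proves the first assertion. For $k\le m$, the point $y$ is the image of a point of rank at most $m-k$ under one of the countably many projections $Z_A\to\mathbb R^m$. Hence $\{y\mid\mu_A(y)\ge k\}$ has Hausdorff dimension at most $m-k+D/r$. Letting $r\to\infty$ proves the second assertion.

**Step 3: approximate eigenvalues.** Fix $j$ and a vector $(\dot A,\dot y,\dot\xi)\in T$. By (4), the derivative $H$ of $P_j$ in this direction belongs to $T_{P_j}\Sigma_j$. Differentiating a Taylor polynomial with respect to its center gives a telescoping sum, so
$$H(x)=\dot Ax-\dot y+\frac1{(m+1)!}\nabla^{m+2}F(\xi_j)(\dot\xi_j,x-\xi_j,\dots,x-\xi_j).$$
Consider any $(x,w,x^*,y^*)\in\mathcal N(M_A-y)$ with $\|x-\xi_j\|\le1$, and put
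$$\theta:=\|w\|+\|x^*\|+\|x-\xi_j\|^{m+1}.$$
In the rest of the proof, $C$ denotes constants that do not depend on this quadruple.

We have $P_j+S=(M_A-y)+g$, where $g:=F_{\xi_j}-F$ satisfies $\|g(x)\|+\|\nabla g(x)\|\le C\|x-\xi_j\|^{m+1}$. By (3), $\mathcal N(P_j+S)$ contains a quadruple with the same $x$ and $y^*$ and with defect at most $C\theta$. Hence (8) yields
$$|\langle y^*,\dot Ax-\dot y\rangle|\le C\theta.\tag{10}$$
Let $\Pi$ be the orthogonal projection onto $V$. Applying (10) with $\dot A=0$ and $\dot y$ running through a basis of $W$, we get
$$\|y^*-\Pi y^*\|\le C\theta.\tag{11}$$

Now fix $e\in\mathbb R^n$. Since $A$ is a regular value, $T$ projects onto $\mathbb R^{m\times n}$. So for each vector $b$ of a basis of $V$ there is an element $(be^T,\dot y_b,\dot\xi_b)\in T$. Define a linear map $B_e:V\to V$ by $B_eb:=\Pi\dot y_b$. This map does not depend on $j$. From (10) and (11) we obtain
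$$|\langle\Pi y^*,\langle e,x\rangle b-B_eb\rangle|\le C\theta$$
for all basis vectors $b$.

If $\theta$ is small, then $\|\Pi y^*\|\ge1/2$ by (11). The smallest singular value of $\langle e,x\rangle I-B_e$ is then at most $C\theta$, while the other singular values are bounded. Therefore the polynomial $\chi_e(s):=\det(sI-B_e)$ satisfies $|\chi_e(\langle e,x\rangle)|\le C\theta$. If $\theta$ is bounded away from zero, this estimate is trivial. That includes the case $V=\{0\}$, in which $\chi_e:=1$. Taking the infimum over all quadruples with given $x$ gives
$$|\chi_e(\langle e,x\rangle)|\le C\big(\Delta(x,y)+\|x-\xi_j\|^{m+1}\big)\quad\text{for }\|x-\xi_j\|\le1,\ j=1,\dots,q.\tag{12}$$

**Step 4: counting multiplicities.** Let $\nu_j(e)\ge0$ be the multiplicity of $\langle e,\xi_j\rangle$ as a root of $\chi_e$. For $e$ outside finitely many hyperplanes, the numbers $\langle e,\xi_j\rangle$ are distinct, and so $\sum_j\nu_j(e)\le\deg\chi_e=\dim V$.

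Only finitely many tuples $(\nu_1(e),\dots,\nu_q(e))$ can occur, and $\mathbb R^n$ is not a finite union of proper subspaces. Hence there is a basis $e_1,\dots,e_n$ of $\mathbb R^n$, lying outside those hyperplanes, whose members share one tuple $(\nu_1,\dots,\nu_q)$. For $x$ near $\xi_j$, (12) gives
$$\|x-\xi_j\|^{\nu_j}\le C\max_i|\langle e_i,x-\xi_j\rangle|^{\nu_j}\le C\big(\Delta(x,y)+\|x-\xi_j\|^{m+1}\big).$$
Since $\nu_j\le m$, the last term can be absorbed into the left-hand side. Thus $\mu(\xi_j,y)\le\nu_j$, which proves (9).

Finally, if $F$ is definable, then the sets $\{(A,y)\mid\mu_A(y)\ge k\}$ are definable. The dimension of the fibers of a definable set depends definably on the parameter, so the set of matrices violating either assertion is definable too. It is a null set, and the last statement follows from (O2). □

Combining Theorem 1 with Proposition 1 gives the result announced in the introduction.

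**Corollary 1.** *Let $M$ be of the form (7). For almost every $A$ and every $y\in\mathbb R^m$, the inclusion $y\in M_A(x)$ has at most $m$ degenerate solutions. At these solutions $M_A$ is metrically pseudo-subregular of integer orders $\gamma_j\ge2$ with $\sum_j(\gamma_j-1)\le m$. In particular, $M_A$ satisfies (1) and (2) with $\gamma=m+1$ at every point of its graph.*

If the right-hand side depends on few parameters, a generic shift lowers the order further.

**Corollary 2.** *Let $A$ satisfy the conclusions of Theorem 1 and let $y(\cdot):\mathbb R^k\to\mathbb R^m$ be locally Lipschitz. Then for almost every $b\in\mathbb R^m$ one has $\mu_A(y(p)+b)\le k$ for all $p\in\mathbb R^k$.*

*Proof.* We may assume $k<m$. The set $Y:=\{y'\mid\mu_A(y')\ge k+1\}$ has Hausdorff dimension at most $m-k-1$, so $Y\times\mathbb R^k$ has dimension at most $m-1$. The exceptional vectors $b$ form its image under the locally Lipschitz map $(y',p)\mapsto y'-y(p)$. □

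In particular, by Remark 1, every degenerate solution in such a generic one-parameter family is a point of pseudo-regularity of order 2 in all directions $(u,0)$, $u\neq0$.

**Example 1.** The bounds of Theorem 1 are sharp for all $n,m\ge1$. Let $e_1$ be the first unit vector of $\mathbb R^n$. Put
$$M(se_1):=\Big\{y\in\mathbb R^m\ \Big|\ s^{m+1}+\sum_{j=1}^my_js^{j-1}=0\Big\},\quad s\in\mathbb R,$$
and $M(x):=\emptyset$ for all other $x$. Let $A$ be *any* matrix and let $a:=Ae_1$. Then
$$\mathrm d(y,M_A(se_1))=\frac{|p_y(s)|}{\|(1,s,\dots,s^{m-1})\|},\qquad p_y(s):=s^{m+1}+\sum_{j=1}^m(y_j-a_js)s^{j-1}.$$
The map $y\mapsto p_y$ is an affine bijection onto the monic polynomials of degree $m+1$ whose coefficient of $s^m$ is $-a_m$.

Put $\xi:=a_m/(m+1)$ and choose $\bar y$ with $p_{\bar y}(s)=(s-\xi)^{m+1}$. At $(\xi e_1,\bar y)$, both (1) and (2) fail for every $\gamma<m+1$. More generally, by Proposition 1, a real root of $p_y$ of multiplicity at least $k+1$ has degeneracy at least $k$. The vectors $y$ for which such a root exists form a set of dimension $m-k$.

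The example also explains the restriction on $y$ in (6). For $m\ge2$ and small $t>0$, the polynomial
$$(s-\xi)^{m+1}-(m+1)t^m(s-\xi)+mt^{m+1}$$
equals $p_y$ for some $y$ with $\|y-\bar y\|=O(t^m)$, and it has the double root $\xi+t$. So for $\gamma=m+1$ the exponent $\gamma-1$ in (6) cannot be lowered. By [10, Lemma 1], $M_A$ is not pseudo-regular of any order in direction $(e_1,0)$ near $(\xi e_1,\bar y)$. Thus pseudo-subregularity cannot be replaced by pseudo-regularity in Corollary 1.

**Example 2.** Definability cannot simply be omitted. Let $n=m=1$ and $\operatorname{gph}M=\Gamma\times\Gamma$, where $\Gamma$ is a Cantor set of positive measure. Both the left and the right endpoints of the gaps are dense in $\Gamma$. Hence every vector is a Fréchet normal to $\Gamma\times\Gamma$ at a dense set of its points, and $M_A$ is nowhere metrically regular. Since $\operatorname{gph}M_A$ has positive area, for every $A$ there is some $y$ with $\mu_A(y)=\infty$.

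## 5 An error bound that is uniform in the right-hand side

The constants in Corollary 1 depend on the reference point. An estimate (2) that is uniform in $y$ is impossible even for $M(x)=\{x^2\}$, because solutions can disappear. For definable multifunctions, uniformity is restored by adding $m$ points to the solution set.

**Theorem 2.** *Let $M:\mathbb R^n\rightrightarrows\mathbb R^m$ be definable with closed graph. For almost every $A$ and every $R>0$ there is a constant $C$ with the following property. For every $y$ with $\|y\|\le R$ and every $\varepsilon\in(0,1]$ there is a set $X\subset\mathbb R^n$ of at most $m$ points such that*
$$\mathrm d\big(x,M_A^{-1}(y)\cup X\big)\le C\varepsilon^{1/(m+1)}\quad\text{whenever }\|x\|\le R\text{ and }\mathrm d(y,M_A(x))\le\varepsilon .$$

*Proof.* Fix $R\in\mathbb N$ and a compact cube $U\subset\mathbb R^{m\times n}$. Let $E(K,\eta)$ consist of all $A\in U$ for which there exist $y$ with $\|y\|\le R$ and quadruples $(x_j,w_j,x_j^*,y_j^*)\in\mathcal N(M_A-y)$, $j=0,\dots,m$, such that
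$$\|x_j\|\le R+1,\qquad\|w_j\|+\|x_j^*\|\le\eta,\qquad\|x_i-x_j\|>K\eta^{1/m}\quad(i\ne j).$$
Choose all these data as definable functions of $(K,\eta,A)$. By Lemma 1(1.), the integral over $E(K,\eta)$ of
$$L:=1+\|\nabla_Ay\|+\sum_j\big(\|\nabla_Ax_j\|+\|\nabla_A(w_j/\eta)\|\big)$$
is bounded independently of $K$ and $\eta$. Lemma 4, applied with $S=M$ and $P_A(x)=Ax-y(A)$, shows that at almost every $A\in E(K,\eta)$
$$|\langle y_j^*,\dot Ax_j-\nabla_Ay\,\dot A\rangle|\le\eta L\|\dot A\|\quad\text{for all }\dot A\text{ and all }j.\tag{13}$$

There is a unit vector $e$ such that the numbers $s_j:=\langle e,x_j\rangle$ satisfy $|s_i-s_j|\ge c_0\|x_i-x_j\|$, with $c_0>0$ depending only on $n$ and $m$. Indeed, for small $c_0$ each pair excludes only a small fraction of the unit sphere. Define an $m\times m$ matrix $B$ by $Bb:=\nabla_Ay\,(be^T)$, and let $\chi$ be its characteristic polynomial. By (13), one singular value of $s_jI-B$ is at most $\eta L$. The others are at most $(R+2)L$. Hence $|\chi(s_j)|\le\eta((R+2)L)^m$. Since $\chi$ is monic of degree $m$, Lagrange interpolation gives
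$$1=\sum_{j=0}^m\frac{\chi(s_j)}{\prod_{i\ne j}(s_j-s_i)}\le(m+1)\Big(\frac{(R+2)L}{c_0K}\Big)^m .$$
Thus $K\le CL$ almost everywhere on $E(K,\eta)$, and so $\operatorname{vol}E(K,\eta)\le C/K$.

By Lemma 1(2.), for almost every $A\in U$ there are $K,\eta_0$ with $A\notin E(K,\eta)$ for $0<\eta<\eta_0$. For such $\eta$ and for $\|y\|\le R$, the set
$$D(y,\eta):=\{x\mid\|x\|\le R+1,\ \Delta_{M_A}(x,y)<\eta\}$$
does not contain $m+1$ points with mutual distances greater than $K\eta^{1/m}$. It is therefore covered by at most $m$ closed balls of that radius.

Now let $\rho:=\varepsilon^{1/(m+1)}$ and $\sigma:=2\rho^m$. If $2\sigma\ge\eta_0$, then $\varepsilon$ is bounded away from zero and $X=\{0\}$ will do. Otherwise let $X$ be the set of centers of the balls covering $D(y,2\sigma)$. Their radius is at most $4K\rho$. Consider $x$ with $\|x\|\le R$ and $\mathrm d(y,M_A(x))\le\varepsilon$, and note that $\varepsilon<\sigma\rho$. Either $\mathrm d(x,X)\le(4K+1)\rho$, or $\Delta_{M_A}(x',y)\ge2\sigma$ for all $x'$ with $\|x'-x\|\le\rho$. In the second case Lemma 3 gives $\mathrm d(x,M_A^{-1}(y))\le\rho/2$. Taking countably many $U$ and $R$ completes the proof. □

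## 6 Optimality conditions

Let $n\ge1$ and $m\ge0$. Let $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ be of class $C^\infty$, and let $h:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and definable. For a symmetric $n\times n$ matrix $Q$ and $A\in\mathbb R^{m\times n}$, put
$$\varphi(x,y):=f(x)+\tfrac12\langle x,Qx\rangle+h(x,G(x)+Ax-y).$$
For $(v,y)\in\mathbb R^n\times\mathbb R^m$ we consider the problem
$$\min_x\ \psi(x):=\varphi(x,y)-\langle v,x\rangle.\tag{14}$$
If $h$ is the indicator function of $\{(x,u)\mid-u\in S(x)\}$, this is a program with the constraint $y\in G(x)+Ax+S(x)$. Closed definable constraints that are not to be perturbed can be included in $h$ without increasing $m$.

For semialgebraic problems and almost every $(v,y)$, second-order conditions are known to characterize local minimizers [8]. The next theorem covers all $(v,y)$ and requires no constraint qualification.

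**Theorem 3.** *Let $\gamma:=n+m+2$. For almost every $(Q,A)$, the following statements hold for every $(v,y)$ and every $\bar x$ with $\psi(\bar x)<\infty$.*

1. *The point $\bar x$ is a local minimizer of (14) if and only if there is some $c>0$ such that*
$$\max\{\varphi(x,y')-\langle v,x\rangle-\psi(\bar x),\,0\}+\|y'-y\|\ge c\|x-\bar x\|^\gamma\tag{15}$$
*for all $x$ near $\bar x$ and all $y'\in\mathbb R^m$. This condition depends on $f$ and $G$ only through their derivatives at $\bar x$ up to order $\gamma$.*
2. *If $f$ and $G$ are also definable, there is some $c>0$ such that*
$$\mathrm d(0,\partial\psi(x))\ge c\max\big\{\|x-\bar x\|^{\gamma-1},\,|\psi(x)-\psi(\bar x)|^{1-1/\gamma}\big\}\tag{16}$$
*whenever $(x,\psi(x))$ is near $(\bar x,\psi(\bar x))$. In particular, $\psi$ has the Kurdyka–Łojasiewicz property at $\bar x$ with exponent $1-1/\gamma$.*

*Proof.* The multifunction
$$\mathcal M(x):=\{(v,y,\alpha)\in\mathbb R^{n+m+1}\mid f(x)+h(x,G(x)-y)-\langle v,x\rangle\le\alpha\}$$
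is of the form (7). Indeed, it is the sum of the smooth map $(0,G,f)$ and the closed definable multifunction $x\mapsto\{(v,u,\alpha)\mid h(x,-u)-\langle v,x\rangle\le\alpha\}$.

A triple $(v,y,\alpha)$ belongs to $\mathcal M(x)+(Bx,Ax,\langle b,x\rangle)$ if and only if $\varphi(x,y)-\langle v-b,x\rangle\le\alpha$, where $Q=B+B^T$. So, up to a translation of $v$, this linear perturbation of $\mathcal M$ is
$$\mathcal E(x):=\{(v,y,\alpha)\mid\varphi(x,y)-\langle v,x\rangle\le\alpha\}.$$
The map $(B,A,b)\mapsto(Q,A)$ is linear and onto. By Theorem 1 and Fubini's theorem, for almost every $(Q,A)$ the total degeneracy of $\mathcal E$ is at most $\gamma-1$ at every right-hand side. Fix such a pair and put $\bar p:=(v,y,\psi(\bar x))$. Proposition 1 applies to $\mathcal E$ at $(\bar x,\bar p)$ with order $\gamma$.

To prove the first assertion, let $\bar x$ be a local minimizer. Every point of $\mathcal E^{-1}(\bar p)$ near $\bar x$ is then a local minimizer with the same value. Such a point is a degenerate solution, since lowering $\alpha$ leaves no solution nearby. There are only finitely many degenerate solutions, so $\bar x$ is isolated in $\mathcal E^{-1}(\bar p)$. Pseudo-subregularity now gives $\|x-\bar x\|^\gamma\le\kappa\,\mathrm d(\bar p,\mathcal E(x))$ near $\bar x$. The distance on the right is at most the left-hand side of (15), which proves (15). The converse follows by taking $y'=y$.

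If $f$ and $G$ are changed by terms of order $o(\|x-\bar x\|^\gamma)$, the change in $G$ can be absorbed into $y'$. The infimum over $y'$ of the left-hand side of (15) thus changes only by $o(\|x-\bar x\|^\gamma)$. This completes the proof of the first assertion.

For the second assertion we use a nonsmooth form of the Bochnak–Łojasiewicz inequality [3]:
$$|\psi(x)-\psi(\bar x)|\le2\|x-\bar x\|\,\|x^*\|\tag{17}$$
whenever $x^*\in\hat\partial\psi(x)$ and $(x,\psi(x),x^*)$ is near $(\bar x,\psi(\bar x),0)$. If this were false, (O1) would give a definable curve $(x(t),\psi(x(t)),x^*(t))$ that violates (17) and tends to that point as $t\downarrow0$. By (O3) we may assume that the curve is $C^1$, that $\|x(t)-\bar x\|=t$, and that $\|x^*(t)\|$ is nondecreasing. The components of $\dot x(t)$ are monotone for small $t$, so l'Hôpital's rule gives $\|\dot x(t)\|\to1$. Since $x^*(t)$ is a Fréchet subgradient, $\frac{d}{dt}\psi(x(t))=\langle x^*(t),\dot x(t)\rangle$. Integration yields (17) for small $t$, a contradiction.

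Now let $x^*\in\hat\partial\psi(x)$ with $(x,\psi(x))$ near $(\bar x,\psi(\bar x))$ and $t:=\|x-\bar x\|>0$. We may assume that $\|x^*\|$ is small enough for (17), since otherwise the required lower bound is trivial. Let $\kappa,\delta$ be the constants of Proposition 1.

If $|\psi(x)-\psi(\bar x)|\ge\delta t^{\gamma-1}$, then (17) gives $\|x^*\|\ge\delta t^{\gamma-1}/2$. Otherwise, apply (5) to $\mathcal E$ with the right-hand side $(v,y,\psi(x)-s)$ for small $s>0$. We obtain points $x_s$ with
$$\psi(x_s)\le\psi(x)-s,\qquad\|x_s-x\|\le\kappa t^{1-\gamma}s .$$
Letting $s\downarrow0$ in the definition of a Fréchet subgradient gives $\|x^*\|\ge t^{\gamma-1}/\kappa$.

In both cases $t\le C\|x^*\|^{1/(\gamma-1)}$. Then (17) yields $|\psi(x)-\psi(\bar x)|\le2C\|x^*\|^{\gamma/(\gamma-1)}$. These two estimates pass to limiting subgradients and prove (16). □

**Example 3.** The exponents in (16) are sharp for all $n$ and $m$, and the order in (15) is sharp when $n+m$ is even. Let $f=0$, $G=0$, $N:=\gamma+2(n+m)$ and $x(s):=(s,s^2,\dots,s^n)$. Put
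$$h(x(s),u):=s^N+\sum_{k=1}^mu_ks^{n+k},$$
and $h(x,u):=\infty$ if $x$ is not on this curve. For *any* $(Q,A)$ we have
$$\psi(x(s))=p(s)-\sum_{i=1}^nv_is^i-\sum_{k=1}^my_ks^{n+k},$$
where $p$ is a monic polynomial of degree $N$ that does not depend on $(v,y)$.

The derivative $p^{(\gamma-1)}$ has odd degree and a positive leading coefficient, so it changes sign from negative to positive at some $s_0$. Choose $(v,y)$ so that the derivatives of $s\mapsto\psi(x(s))$ of orders $1,\dots,\gamma-2$ vanish at $s_0$. Then
$$\psi(x(s))-\psi(x(s_0))=a(s-s_0)^\nu+O(|s-s_0|^{\nu+1})$$
with $a>0$, $\nu\ge\gamma$ and $\nu-\gamma$ even. Moreover, $\mathrm d(0,\partial\psi(x(s)))$ is of exact order $|s-s_0|^{\nu-1}$. Hence neither exponent in (16) can be lowered. If $\gamma$ is even, then $x(s_0)$ is a local minimizer at which (15) fails for every order less than $\gamma$.
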